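# CTL\* Synthesis via LTL Synthesis: A Greedy Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bloem, Schewe, and Khalimov translate a CTL\* specification into an LTL specification with additional outputs, and show that one is realisable exactly when the other is. The crux is that $k$ direction-valued outputs can describe all the witness paths a model needs, where $k$ is the total number of states of Büchi word automata for the existential subformulas. We give a short proof of their theorem, for the same encoding and the same $k$. We go down the tree and start a new witness only if no earlier one will do. Two witnesses then never visit a node in the same automaton state, so they can be numbered greedily. The proof of the equivalence needs no tree automata, games, or memoryless strategies.

## 1 Introduction

Reactive synthesis asks for a system that meets a temporal specification whatever inputs it receives. Pnueli and Rosner solved the problem for LTL [9], where it is 2EXPTIME-complete [10]. The logic CTL\* of Emerson and Halpern [3] adds path quantifiers, so it can also demand that a behaviour remains *possible*. Its synthesis problem has the same complexity [7].

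Bloem, Schewe, and Khalimov [1] connected the two problems by a direct reduction (see also [6, Chapter 4]). The system gets new outputs with which it claims that subformulas hold. A universal claim is easy to check in LTL. An existential claim comes with a number $j\in\{1,\dots,k\}$, and LTL checks it on the path whose inputs obey a new output $d_j$. The difficulty is to show that a fixed $k$ suffices, although every node may need its own infinite witness.

The proof in [1], the only one we know of, starts from an alternating hesitant tree automaton and a memoryless strategy in its acceptance game. It groups the paths of that strategy into classes with a common tail, numbers the classes, and removes the strategy through a sequence of relabellings.

We replace this by one rule: *treat the nodes in order of depth, and choose a new witness only if no earlier witness works.* Suppose a new witness met an earlier one in the same automaton state. Then its run could continue along the earlier witness, so the earlier witness would have worked. Hence at most $k$ witnesses pass through any node. The argument uses only the definition of a word automaton, and no choice is ever revised.

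The encoding, the bound $k$, and the plan of counting witnesses by automaton states and then numbering them all come from [1]. Splicing two runs at a common state is a textbook argument, and preferring the older of two runs is familiar from determinisation [11]. Our numbering is first-fit colouring, as for interval graphs. Bojańczyk and Lasota [2] study bounded colourings of witness paths in finite words and trees. In satisfiability checking, witnesses can be kept apart by giving them successors of their own [4, 12], but in synthesis the inputs fix the branching. Our contribution is the observation that the greedy rule alone gives the bound.

Section 2 fixes the notation. Section 3 proves the equivalence and then recalls, for completeness, why the reduction stays in 2EXPTIME. Section 4 concludes.

## 2 Definitions

We write $[k]$ for $\{1,\dots,k\}$, with $[0]=\emptyset$. Fix disjoint finite sets $I$ of inputs and $O$ of outputs.

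### 2.1 Trees

A *computation tree* is a labelling $l:(2^I)^*\to 2^O$. The words in $(2^I)^*$ are its *nodes*, the empty word is the *root*, and the *depth* of a node is its length.

A *path from $n$* is an infinite sequence $\pi=n_1n_2\ldots$ with $n_1=n$ and $n_{t+1}=n_t\cdot e_t$ for some *directions* $e_t\in 2^I$. If the node $m$ lies on $\pi$, then $\pi|_m$ is the suffix of $\pi$ that starts in $m$.

Given $d:(2^I)^*\to 2^I$, the *$d$-path from $n$* is the path from $n$ that leaves each of its nodes $m$ in direction $d(m)$.

### 2.2 CTL\* with Inputs and LTL

As in [1], CTL\* formulas are in positive normal form, which loses no generality. State formulas $\Phi$ and path formulas $\varphi$ are given by

$$
\begin{aligned}
\Phi &::= \mathsf{true}\mid\mathsf{false}\mid o\mid\neg o\mid\Phi\wedge\Phi\mid\Phi\vee\Phi\mid\mathsf A\varphi\mid\mathsf E\varphi,\\
\varphi &::= \Phi\mid i\mid\neg i\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\mathsf X\varphi\mid\varphi\,\mathsf U\,\varphi\mid\varphi\,\mathsf R\,\varphi,
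\end{aligned}
$$

where $o\in O$ and $i\in I$.

A node $n$ satisfies $o$ if $o\in l(n)$. It satisfies $\mathsf A\varphi$ if every path from $n$ satisfies $\varphi$, and $\mathsf E\varphi$ if some path from $n$ does. A path satisfies a state formula if its first node does, and an input $i$ if its first direction contains $i$. The Boolean and temporal operators, including the derived $\mathsf F$ and $\mathsf G$, have their usual meaning. A tree satisfies a state formula if its root does.

An LTL formula is a path formula without quantifiers, in which negation may occur anywhere. A tree satisfies it if every path from the root does.

### 2.3 Word Automata

A *nondeterministic Büchi word automaton* (NBW) has finitely many states, some initial and some accepting, and transitions labelled by letters. A *run* on $a_1a_2\ldots$ is a sequence of states $q_1q_2\ldots$ such that $q_1$ is initial and every $(q_t,a_t,q_{t+1})$ is a transition. The run is *accepting* if it visits accepting states infinitely often. A word is accepted if it has an accepting run. We do not require a transition for every letter, so rejecting sinks need not be counted.

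### 2.4 Synthesis Problem

A *model* of a CTL\* state formula or an LTL formula is a computation tree that satisfies it. The formula is *realisable* if it has a model. The *synthesis problem* is to find a model or report that there is none.

## 3 Converting CTL\* to LTL for Synthesis

Fix a CTL\* state formula $\Phi$. Let $F_{\mathit{exist}}$ and $F_{\mathit{univ}}$ be its sets of subformulas of the forms $\mathsf E\varphi$ and $\mathsf A\varphi$, and let $F$ be their union.

For $\mathsf E\varphi\in F_{\mathit{exist}}$, read $\varphi$ as an LTL formula over $I\cup O\cup F$ by treating its maximal quantified subformulas as propositions. Let $A_\varphi$ be any NBW that accepts exactly the words satisfying this formula. Let $Q$ be the disjoint union of the state sets of these automata, and fix $k\ge|Q|$. The choice in [1] is $k=|Q|$.

In a computation tree, give the edge from $n$ to $n\cdot e$ the letter

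$$
l(n)\ \cup\ e\ \cup\ \{\psi\in F\mid n\models\psi\}.
$$

A path then satisfies $\varphi$ iff $A_\varphi$ has an accepting run on the letters of its edges. For such a run $\rho$ and a node $m$ of the path, $\rho(m)$ denotes the state just before the edge leaving $m$ is read.

### LTL Encoding

Steps A to C work in an arbitrary computation tree and describe its witnesses by $k$ direction functions. Step D turns these functions into outputs.

**Step A (choosing witnesses).** An *obligation* is a pair $(n,\mathsf E\varphi)$ with $\mathsf E\varphi\in F_{\mathit{exist}}$ and $n\models\mathsf E\varphi$. A path $\pi$ *serves* it if $n$ lies on $\pi$ and $\pi|_n\models\varphi$.

There are finitely many obligations at each depth, so we can list them all in order of non-decreasing depth. We go through the list with the following rule.

> If the path of an earlier witness serves $(n,\mathsf E\varphi)$, do nothing. Otherwise choose a new *witness*: a path from $n$ that satisfies $\varphi$, together with an accepting run of $A_\varphi$ on it.

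In this way every obligation is served by some witness. The order also gives the following property.

> $(*)$ If a witness that starts in $n$ shares a node $m$ with an earlier witness, then the earlier one contains the whole segment from $n$ to $m$.

Indeed, both reach $m$ along the unique branch from the root to $m$, and the earlier one starts no deeper than $n$.

*Example 1.* Consider $\mathsf{AG}\,\mathsf{EF}\neg r$ with the single input $r$, and write $r,\bar r$ for the two directions. If every node $r^t$ chose its own witness, with directions $r^{t+1}\bar r^{\,\omega}$, then $t+1$ of these paths would pass through $r^{2t}$ and later separate. The rule prevents this. A witness of this form serves the obligation at each of its nodes, so no further witness is started on it.

**Step B (counting witnesses).** We claim that *two witnesses with a common node are in different states at that node.*

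Suppose not. Let $(\pi_1,\rho_1)$ be chosen before $(\pi_2,\rho_2)$, and let $\rho_1(m)=\rho_2(m)$. Let $(n,\mathsf E\varphi)$ be the obligation for which $(\pi_2,\rho_2)$ was chosen. The automata have disjoint state sets, so both runs belong to $A_\varphi$.

By $(*)$, the node $n$ lies on $\pi_1$, and the two paths agree from $n$ to $m$. Follow $\rho_2$ from $n$ to $m$, and $\rho_1$ from $m$ onwards. This is a run of $A_\varphi$ on $\pi_1|_n$. It starts in an initial state because $\rho_2$ does, and it is accepting because $\rho_1$ is. So $\pi_1$ already served $(n,\mathsf E\varphi)$, and the rule would not have chosen $(\pi_2,\rho_2)$. This proves the claim.

Consequently, at most $|Q|\le k$ witnesses contain any given node.

**Step C (numbering witnesses).** Take the witnesses in the order in which they were chosen. Give each one the least number in $[k]$ that no earlier witness through its start node carries. By Step B there are at most $k-1$ such earlier witnesses, so a number is available.

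Witnesses with the same number are disjoint: if two witnesses meet, then by $(*)$ the earlier one contains the start node of the later one. So we can define $d_j(m)$ as the direction in which the witness numbered $j$ through $m$ leaves $m$. If there is no such witness, $d_j(m)$ is arbitrary.

If $n$ lies on a witness $\pi$ numbered $j$, then the $d_j$-path from $n$ is $\pi|_n$. Since every obligation is served, we have proved the following.

**Lemma 1.** *For every computation tree there are functions $d_1,\dots,d_k:(2^I)^*\to2^I$ with this property: whenever $\mathsf E\varphi\in F_{\mathit{exist}}$ holds in a node $n$, the $d_j$-path from $n$ satisfies $\varphi$ for some $j\in[k]$.*

**Step D (the LTL formula).** The encoding of [1] adds three kinds of outputs:

- a Boolean $p_{\mathsf A\varphi}$ for each $\mathsf A\varphi\in F_{\mathit{univ}}$;
- a number $v_{\mathsf E\varphi}\in\{0,\dots,k\}$ for each $\mathsf E\varphi\in F_{\mathit{exist}}$, written in binary, with unused codes read as $0$;
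- a direction $d_j\in2^I$ for each $j\in[k]$, written as bits $d_{j,i}$ for $i\in I$.

Let $\mathit{follow}_j$ abbreviate $\bigwedge_{i\in I}(i\leftrightarrow d_{j,i})$, a test that [1] writes simply as $d_j$. Exactly one path from a given node satisfies $\mathsf G\,\mathit{follow}_j$, namely the $d_j$-path.

For a subformula $\chi$ of $\Phi$, obtain $\chi'$ by replacing its maximal quantified subformulas: $\mathsf A\varphi$ becomes $p_{\mathsf A\varphi}$, and $\mathsf E\varphi$ becomes $v_{\mathsf E\varphi}\neq0$. The formula $\Phi_{\mathrm{LTL}}$ is the conjunction of $\Phi'$ and all the formulas

$$
\mathsf G\big[\,v_{\mathsf E\varphi}=j\ \to\ (\mathsf G\,\mathit{follow}_j\to\varphi')\,\big]
\qquad(\mathsf E\varphi\in F_{\mathit{exist}},\ j\in[k]),\tag{1}
$$

$$
\mathsf G\big[\,p_{\mathsf A\varphi}\to\varphi'\,\big]
\qquad(\mathsf A\varphi\in F_{\mathit{univ}}).\tag{2}
$$

This is Equation (3) of [1]. We can now prove Theorem 1 of [1], in a form that also identifies the models.

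**Theorem 1.** *Let $\Phi$ be a CTL\* state formula in positive normal form, and let $\Phi_{\mathrm{LTL}}$ be built as above with $k\ge|Q|$. A computation tree satisfies $\Phi$ iff it can be extended, by values for the new outputs, to a model of $\Phi_{\mathrm{LTL}}$. In particular,*

$$
\Phi\text{ is realisable}\iff\Phi_{\mathrm{LTL}}\text{ is realisable.}
$$

*Proof.* ($\Rightarrow$) Take a model of $\Phi$ and the functions $d_j$ of Lemma 1. Make $p_{\mathsf A\varphi}$ true exactly where $\mathsf A\varphi$ holds. Where $\mathsf E\varphi$ holds, let $v_{\mathsf E\varphi}$ be a number $j$ provided by the lemma, and let it be $0$ elsewhere.

Every quantified subformula now agrees with its replacement in every node. So $\chi$ and $\chi'$ agree on every path, for every subformula $\chi$. This gives $\Phi'$ and (2). For (1), let $v_{\mathsf E\varphi}=j$ in $n$. The only path from $n$ that satisfies $\mathsf G\,\mathit{follow}_j$ is the $d_j$-path. It satisfies $\varphi$ by the choice of $j$, and hence $\varphi'$.

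($\Leftarrow$) Take a model of $\Phi_{\mathrm{LTL}}$. Every path is a suffix of a path from the root, so the bracketed implications in (1) and (2) hold on all paths. We show by induction on the subformula $\chi$ that every path satisfying $\chi'$ satisfies $\chi$.

Constants and literals are unchanged, and the operators $\wedge,\vee,\mathsf X,\mathsf U,\mathsf R$ are monotone. For the two remaining cases, let $n$ be the first node of a path that satisfies $\chi'$.

- If $\chi=\mathsf A\varphi$, then $p_{\mathsf A\varphi}$ holds in $n$. Every path from $n$ satisfies $\varphi'$ by (2), and so $\varphi$ by induction.
- If $\chi=\mathsf E\varphi$, then $v_{\mathsf E\varphi}=j$ in $n$ for some $j\in[k]$. The $d_j$-path from $n$ satisfies $\varphi'$ by (1), and so $\varphi$ by induction.

Taking $\chi=\Phi$ shows that the tree satisfies $\Phi$. It still does after the new outputs are erased, since $\Phi$ does not mention them. ∎

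*Remark 1.* We keep the outputs $p_{\mathsf A\varphi}$, as Equation (3) of [1] does. A side note in [1] suggests replacing them by the path formulas they stand for. This is not sound in general: for an input $r$, the formula $\mathsf A r\vee\mathsf A\neg r$ has no model, whereas $r\vee\neg r$ holds in every tree.

### Complexity

The complexity analysis is essentially that of [1]. It uses three standard results, none of which was used in the proof above.

- An LTL formula of length $m$ can be translated into an NBW with $2^{O(m)}$ states, in time $2^{O(m)}$ [13].
- An NBW with $s$ states has an equivalent deterministic parity automaton with $2^{O(s\log s)}$ states and $O(s)$ priorities. It can be built in time polynomial in this state bound and the alphabet size [8].
- A parity game with $M$ positions and $c$ priorities can be solved, with positional winning strategies, in time $M^{O(c)}$ [5].

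Let $N=|\Phi|+|I|+|O|$. Obtain the automata $A_\varphi$ from the first result, and take $k=|Q|\le 2^{O(N)}$.

Treat the tests $v_{\mathsf E\varphi}=j$, $v_{\mathsf E\varphi}\ne0$, and $\mathit{follow}_j$ as propositions. Then $\neg\Phi_{\mathrm{LTL}}$ is a disjunction of $2^{O(N)}$ formulas of length $O(N)$. Translate each disjunct separately, take the union, and evaluate the tests on the actual letters. This gives an NBW for $\neg\Phi_{\mathrm{LTL}}$ with $2^{O(N)}$ states and $2^{2^{O(N)}}$ letters.

Determinise this automaton and consider the following game. In each round the system picks the outputs, the environment picks the inputs, and the automaton reads the resulting letter. The system wins if the automaton rejects, so it has a winning strategy iff $\Phi_{\mathrm{LTL}}$ is realisable.

The game has $2^{2^{O(N)}}$ positions and $2^{O(N)}$ priorities, and is therefore solved in time $2^{2^{O(N)}}$. A positional winning strategy is a finite Moore machine that generates a model of $\Phi_{\mathrm{LTL}}$. By Theorem 1, hiding the new outputs leaves a model of $\Phi$.

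**Theorem 2.** *With the automata of [13] and $k=|Q|$, the reduction decides realisability of $\Phi$ in time $2^{2^{O(N)}}$. If $\Phi$ is realisable, it yields a finite Moore machine that generates a model.*

This matches the 2EXPTIME-hardness inherited from LTL [10].

### The Number of Witnesses

The bound $|Q|$ cannot be lowered in general. Take distinct directions $e_1,\dots,e_s$ and the formula $\bigwedge_{j\in[s]}\mathsf{EG}(\text{input}=e_j)$. Every tree satisfies it, and each conjunct has a one-state NBW, so $|Q|=s$. The witnesses leave the root in $s$ different directions. Hence $\Phi_{\mathrm{LTL}}$ is unrealisable for $k<s$.

On the other hand, the automata need not be Büchi automata. Step B only uses that a run which shares a tail with an accepting run is itself accepting. So Lemma 1 and Theorem 1 hold for every acceptance condition that depends only on the states or transitions occurring infinitely often. For example, $\bigwedge_t\mathsf{GF}g_t$ has a one-state automaton with generalised Büchi acceptance on transitions. Thus $k=1$ suffices for $\mathsf{AG}\,\mathsf E\bigwedge_t\mathsf{GF}g_t$, whatever the number of conjuncts.

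## 4 Conclusion

We proved the reduction of Bloem, Schewe, and Khalimov correct by a direct construction on computation trees. Reusing an earlier witness whenever possible forces witnesses that meet to be in different automaton states, and first-fit numbering turns them into $k$ direction outputs. The same proof allows $k$ to be computed from automata with richer acceptance conditions.
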